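# Exact Rates and Moment Thresholds for Qiu's Jump-Preserving Surface Reconstruction

Claude

*Autonomous unpublished manuscript*

(Short title: Moment Thresholds for Surface Reconstruction)

## Abstract

Qiu's two-step procedure reconstructs a surface with jumps by choosing among local linear fits according to their residual mean squares. Its uniform convergence away from the jumps was proved under four error moments. We determine how far this can be improved. We assume an $n\times n$ regular design, i.i.d. errors, a radially nonincreasing kernel, and bounded first and second derivatives off the jump curves.

Under a bound on the $p$th error moment, $2\le p<5/2$, the worst-case uniform error away from the jumps, minimized over both deterministic window widths, has exact order $n^{-(2p-1)/(2p+1)}$. For either step alone, the order is $n^{-4(p-1)/(4p-1)}$. All three procedures attain Stone's optimal rate if and only if $p\ge 5/2$, while conventional local linear smoothing needs $p\ge3$. The lower bound combines two obstacles: a wide first window admits pairs of large errors, and a narrow one has a selection bias under skewed errors.

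For a fixed error distribution and window widths near $n^{-1/3}$, we give necessary and sufficient tail conditions for the almost sure rate on surfaces that are not piecewise constant, and for uniform preservation of a smooth jump curve by the first step. Both have critical index $5/2$.

**Key Words:** Heavy tails; Jump regression; Local linear kernel estimation; Lower bound; One-sided estimators; Selection bias; Uniform convergence.

## 1 Introduction

A common way to smooth an image without blurring its edges is to compute several local fits at each point and keep the one that agrees best with the data. Examples include Nagao and Matsuyama (1979), McDonald and Owen (1986), Qiu (2004), and Gijbels *et al.* (2006). Qiu (2009) cuts a circular neighborhood into two halves, across the estimated gradient, and keeps the half with the smaller weighted residual mean square (WRMS). A second pass, with its own window width, then smooths the result.

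Theorems 3–5 of Qiu (2009) give the uniform rate $n^{-2/3}\log^2 n$ away from the jump location curves (JLCs), assuming a finite fourth error moment. The optimal rate of Stone (1982) in this setting is
$$\psi_n=(\log n/n^2)^{1/3}.$$
For least squares smoothers, the weakest sufficient moment condition for $\psi_n$ that we know of is that of Cattaneo and Farrell (2013) and Chen and Christensen (2015). With two covariates and two derivatives, it is a third moment. Since a comparison of WRMS values involves squared errors, one might expect Qiu's procedure to need more moments than a linear smoother.

It needs fewer. A single large error belongs to at most one half of a neighborhood, and it inflates the WRMS of that half. The first step therefore discards it. Two large errors in one neighborhood can defeat the choice, and the second step cannot repair the damage. Such pairs become rarer as the first window shrinks. Under skewed errors, however, the local mean and the local residual variance are correlated. Choosing the smaller WRMS then creates a bias as large as the standard deviation of the first step, and the second step cannot remove this either.

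The goal of this paper is to resolve this conflict exactly. We find the best worst-case rate of the procedure for every $p\ge2$, with upper and lower bounds that agree up to constants. We also characterize the error distributions for which the almost sure rate holds, and those for which the first step preserves a jump uniformly along a JLC.

Several ingredients are borrowed. Integral tests in the squared tail probability go back to Mori's (1976) strong law for sums with the largest term removed. The control of a sum by its own sum of squares is the principle of self-normalization (Shao (1997)). The correlation of the sample mean and variance under skewness is classical. Arias-Castro and Donoho (2009) show the benefit of a narrow pass followed by a wide one for median filters near edges.

Our lower bounds for $p<5/2$ concern Qiu's procedures. They do not apply to estimators designed for robustness, such as the trimmed smoother of Hillebrand and Müller (2007).

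Section 2 describes the procedures. Section 3 states the results, and Section 4 compares them. Proofs are in Section 5, and Section 6 concludes.

## 2 The Reconstruction Procedures

The observations are
$$z_q=f(q)+\varepsilon_q,\qquad q=(i/n,j/n),\quad i,j=1,\ldots,n,\tag{1}$$
where the errors are i.i.d. with mean zero. Put $N=n^2$ and $\bar F(t)=P(|\varepsilon|>t)$. In almost sure statements, $\varepsilon_q=\varepsilon_{ij}$ comes from one infinite array, as in Qiu (2009).

Let $J$, the union of the JLCs, be a fixed closed proper subset of the unit square. Let $\mathcal F$ consist of the functions that are twice continuously differentiable off $J$, with gradient and Hessian of norm at most one there. Write $B(x,h)$ for the open disc, and set
$$D_h=\{x\in[h,1-h]^2:\operatorname{dist}(x,J)\ge h\},\qquad \|g\|_D=\sup_{x\in D}|g(x)|.$$
The kernel $K$ is an isotropic Lipschitz density. We assume that it is nonincreasing in $|u|$ and positive exactly on $B(0,1)$.

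Let $W^0$ be the set of design points in $B(x,h)$. A plane is fitted on $W^0$ by least squares with weights $K((q-x)/h)$. The line through $x$ perpendicular to its gradient divides $W^0$ into disjoint halves $W^1$ and $W^2$. If the gradient vanishes, any line through $x$ is used. The point $x$ and the two open rays of the line are each given, as a whole, to at most one half. These choices may follow any measurable rule based on the data in $W^0$.

Let $\widehat a^{(\ell)}$ and $e^{(\ell)}$ be the value at $x$ and the WRMS of the plane fitted on $W^\ell$. The conventional estimator is $\widehat a=\widehat a^{(0)}$. Procedures (6)–(8) of Qiu (2009) are the following.

* $\widehat f_1(x)$ is the one of $\widehat a^{(1)},\widehat a^{(2)}$ with the smaller WRMS, or their average in a tie.
* $\widehat f_2(x)$ is $\widehat a^{(0)}$ if $e^{(0)}\le2\min(e^{(1)},e^{(2)})$, and is $\widehat f_1(x)$ otherwise.
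* $\widehat f$ is obtained by computing $\widehat f_1$ at the design points with width $h_1$, and applying $\widehat f_2$ to these values with width $h_2$.

Widths are deterministic and lie in $[A_0/n,h_0]$. Here $A_0$ is a large constant depending on $K$, and $h_0$ is such that some disc $B(x_0,4h_0)$ lies in the square and avoids $J$. Unless a region is specified, $\|\cdot\|$ is taken over $D_h$ for a one-step estimator and over $D_{h_1+h_2}$ for $\widehat f$.

## 3 Statistical Properties of the Fitted Surfaces

For any of the four estimators $\widetilde f$, define
$$R_p(\widetilde f)=\inf_{\text{widths}}\ \sup_{f\in\mathcal F}\ \sup_{E\varepsilon=0,\ E|\varepsilon|^p\le1}E\|\widetilde f-f\|.$$

**Theorem 1** Fix $p\ge2$, and put
$$\gamma_0=\frac{p-1}{p},\qquad \gamma_1=\frac{4(p-1)}{4p-1},\qquad \gamma_2=\frac{2p-1}{2p+1}.$$
Then
$$R_p(\widehat a)\asymp\psi_n+n^{-\gamma_0},\qquad R_p(\widehat f_1)\asymp R_p(\widehat f_2)\asymp\psi_n+n^{-\gamma_1},\qquad R_p(\widehat f)\asymp\psi_n+n^{-\gamma_2}.\tag{2}$$
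For $p<5/2$, the last rate is attained by $h_1=n^{-2/(2p+1)}$ and $h_2=n^{-\gamma_2/2}$, and it cannot be attained with $h_2/h_1$ bounded.

Thus four moments can be reduced to $5/2$, with no excess logarithmic factor, and no choice of widths allows a further reduction. For $p<5/2$, the proof of the lower bound for $\widehat f$ applies to all three fits of the second step simultaneously. It therefore holds for any rule for choosing among them, even one that knows $f$.

The least favorable errors in Theorem 1 may depend on $n$. The next two theorems concern one fixed distribution with finite variance $\sigma^2$, and widths
$$h_1\asymp h_2\asymp h=n^{-1/3}(\log n)^b,\qquad b\ge1/6.\tag{3}$$
One-step estimators use $h_1$. The choice $b=1/6$ gives $h^2=\psi_n$, and $b=1$ is the choice in Qiu (2009).

**Theorem 2** Assume (3) and $\sigma^2<\infty$. Let $f\in\mathcal F$, and let $\widetilde f$ be $\widehat f_1$, $\widehat f_2$ or $\widehat f$. If
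$$\int_2^\infty\frac{t^4\,\bar F(t)^2}{(\log t)^{18b}}\,dt<\infty,\tag{4}$$
then $\|\widetilde f-f\|=O(h^2)$ a.s. If (4) fails and $\nabla f$ does not vanish identically off $J$, then $\limsup h^{-2}\|\widetilde f-f\|=\infty$ a.s.

We next consider the band around a JLC. Only one half of the neighborhood is free of the jump there, so a single large error can force the wrong choice.

**Theorem 3** Assume (3) and $\sigma^2<\infty$, and let $f\in\mathcal F$. Let $V$ be an open disc in the square, centered on $J$. Suppose that $J\cap V$ is a $C^1$ arc dividing $V$ into two parts, that $f$ is uniformly continuous on each part, and that the jump is bounded away from zero. Let $U\subset V$ be a smaller concentric closed disc, and let $0<s_0<1$. Then
$$\|\widehat f_1-f\|_{U\cap D_{s_0h_1}}\to0\quad\text{in probability}$$
if and only if
$$t^{5/2}(\log t)^{-3b/2}\,\bar F(t)\to0\quad\text{as }t\to\infty.\tag{5}$$
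Under (5), the same convergence holds for $\widehat f$, at every signal-to-noise ratio.

The index $5/2$ occurs in both theorems for a simple reason. The square contains about $h^{-2}$ disjoint neighborhoods, each spoiled by two large errors. A JLC meets about $h^{-1}$ of them, each spoiled by one.

The last theorem shows that the skewness in our lower bound matters.

**Theorem 4** Suppose that the errors have a fixed symmetric density with finite Fisher information for location, and that $E|\varepsilon|^{3/2}<\infty$. The variance may be infinite. Suppose that points on the dividing line are left out of both halves. Then, with $h_1=A_0/n$ and $h_2=\psi_n^{1/2}$,
$$\sup_{f\in\mathcal F}E\|\widehat f-f\|=O(\psi_n).$$

## 4 Some Comparisons

Table 1: Exponents $\gamma$ in the rates $n^{-\gamma}$ of Theorem 1. Entries equal to $2/3$ carry the factor $(\log n)^{1/3}$.

| $p$ | $\widehat a$ | $\widehat f_1,\ \widehat f_2$ | $\widehat f$ |
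|---|---|---|---|
| $2$ | $1/2$ | $4/7$ | $3/5$ |
| $9/4$ | $5/9$ | $5/8$ | $7/11$ |
| $5/2$ | $3/5$ | $2/3$ | $2/3$ |
| $\ge3$ | $2/3$ | $2/3$ | $2/3$ |

For $p<3$, the jump-preserving estimators converge faster than the conventional one, even when $J$ is empty. For $p<5/2$, the two steps together converge faster than either alone.

As an example, take Student errors with $k>2$ degrees of freedom. Conditions (4) and (5) each hold exactly when $k\ge5/2$, whereas a fourth moment requires $k>4$. Theorem 4 covers all $k>3/2$.

## 5 Technical Details

The letters $c,C$ denote positive constants. In the proofs of Theorems 2–4 they may depend on the fixed objects in the statements. Put
$$m=(nh)^2,\quad m_i=(nh_i)^2,\quad H=\max(h_1,h_2),\quad M=(nH)^2.$$

A *window* with center $x$ is $W^0$, or any set that can occur as a half for some direction. With $u_q=(q-x)/h$ and $\phi(u)=(1,u_1,u_2)^T$, define
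$$S_W(v)=\frac1m\sum_{q\in W}K(u_q)\phi(u_q)v_q,\qquad \|v\|_W^2=\frac{\sum_WK(u_q)v_q^2}{\sum_WK(u_q)}.$$
Let $P_Wv$ be the plane fitted to $v$, with value $a_W(v)$ at $x$ and gradient $G_W(v)$. Its WRMS is $e_W(v)=\|v-P_Wv\|_W^2$.

The matrix $m^{-1}\sum_WK\phi\phi^T$ differs from the corresponding integral by $O(1/(nh))$, uniformly in $W$. Its inverse is therefore bounded when $A_0$ is large, and
$$|a_W(v)|+h|G_W(v)|+\|P_Wv\|_W\le C|S_W(v)|\le \frac Cm\sum_{q\in W}|v_q|.\tag{6}$$

Write $a_W(v)=\sum_Ww_qv_q$. Let $\mu_j=\int_{u_1>0}u_1^jK$ and $(\alpha,\beta)=(\mu_2,\mu_1)/(\mu_0\mu_2-\mu_1^2)$. For a half with unit normal $\nu$,
$$w_q=m^{-1}K(u_q)\{\alpha-\beta|\langle u_q,\nu\rangle|+O(1/(nh))\}.\tag{7}$$
For $W^0$, the braces contain $1+O(1/(nh))$. Hence there is $\delta_0\in(0,1)$ such that, for all three windows,
$$w_q\ge cK(u_q)/m\quad\text{if }|\langle u_q,\nu\rangle|\le\delta_0.\tag{8}$$

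We begin with three propositions.

**Proposition 1** Suppose that $z=\Pi+\zeta+v$ on $W^0$, where $\Pi$ is a plane and $v$ has at most $k\le c_0m$ nonzero entries. Here $c_0>0$ depends only on $K$. Then, for $i=1,2$,
$$|\widehat f_i(x)-\Pi(x)|\le C\max_W|S_W(\zeta)|+C\sqrt{k/m}\,\Big\{\|\zeta\|_{W^0}+\min_{\ell=1,2}\|v\|_{W^\ell}\Big\}.$$

**Proof.** The Cauchy–Schwarz inequality gives $|S_W(v)|\le C\sqrt{k/m}\,\|v\|_W$. For small $c_0$, (6) yields $\|P_Wv\|_W\le\|v\|_W/2$. Hence
$$\|v\|_W\le2e_W(v)^{1/2},\qquad |a_W(v)|\le C\sqrt{k/m}\;e_W(v)^{1/2}.\tag{9}$$
Every window selected by either rule satisfies $e_W(z)\le2\min_{\ell=1,2} e_{W^\ell}(z)$. Since $e_W^{1/2}$ is a seminorm that vanishes on planes, such a window has
$$e_W(v)^{1/2}\le\|\zeta\|_W+\sqrt2\min_{\ell=1,2}\big(\|\zeta\|_{W^\ell}+\|v\|_{W^\ell}\big).$$
Now use (6), (9) and $\|\zeta\|_{W^\ell}\le C\|\zeta\|_{W^0}$. ∎

We take $A_0$ large enough that $k=2$ is always allowed.

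**Proposition 2** Let the $X_q$ be independent with mean zero.

(i) For a fixed center, $E\max_W|S_W(X)|^2\le Cm^{-2}\sum_{W^0}EX_q^2$.

(ii) Suppose that $E|X_q|^p\le1$, where $2\le p\le3$, and that $n^{-1/2}\le h\le n^{-1/4}$. Put
$$\tau=(mn^{1/10})^{1/p},\qquad\theta=\sqrt{\log n/m}+\tau\log n/m.$$
Let $T_1(x)\ge T_2(x)$ be the two largest values of $|X_q|$ in $B(x,h)$. For large $n$, with probability at least $1-n^{-10}$, all centers $x$ and windows $W$ satisfy
$$|S_W(X)|\le C\{\theta+T_1(x)/m\}.\tag{10}$$
On the same event, if $z=f+X$ with $f\in\mathcal F$, then
$$|\widehat f_i(x)-f(x)|\le C\{h^2+\theta+T_2(x)/m\},\qquad x\in D_h,\ i=1,2.\tag{11}$$

**Proof.** (i) Order the points of $W^0\setminus\{x\}$ by angle. Apart from the center, each window is an interval in this cyclic order. Apply Doob's $L^2$ inequality to the partial sums.

(ii) Only polynomially many subsets of the design occur as windows. Also, $K\phi$ is Lipschitz, so the center in the weights can be rounded to a grid of mesh $n^{-10}$. Bernstein's inequality and a union bound therefore give the following. If the $Y_q$ are independent, $|Y_q|\le\tau'\le n^2$ and $EY_q^2\le1$, then with probability at least $1-n^{-11}$,
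$$\sup_{x,W}|S_W(Y-EY)|\le C\big\{\sqrt{\log n/m}+\tau'\log n/m\big\}.\tag{12}$$

Let $\xi_q=X_q1\{|X_q|\le\tau\}$ and $v=X-\xi$. Since $P(v_q\ne0)\le m^{-1}n^{-1/10}$, we have $|E\xi_q|\le m^{-1/2}$. Applying (12) to $\xi$ and to $\xi^2/\tau$ gives
$$|S_W(\xi)|\le C\theta,\qquad \big|\,\|\xi\|_W^2-E\|\xi\|_W^2\big|\le C\tau\theta.\tag{13}$$
In particular, $\|\xi\|_W/\sqrt m\le C\theta$.

The probability that some disc of radius $h$ contains $130$ nonzero entries of $v$ is at most $Cn^2n^{-13}$. Outside this event, (10) follows. Since the halves are disjoint, one of them omits the largest entry, so
$$\min_\ell\|v\|_{W^\ell}\le CT_2(x)/\sqrt m.$$
Proposition 1, with $\Pi$ the tangent plane and $\zeta=f-\Pi+\xi$, gives (11). ∎

**Remark 1:** A different bound on $E|X_q|^p$ changes only the constants. The left sides of (10) and (11) never exceed $C(1+\max|X_q|)$, and $E\max X_q^2\le N$. The exceptional event therefore contributes $O(n^{-4})$ to expectations.

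The next proposition shows that a suitably placed pair of large errors survives both steps.

**Proposition 3** There is $\delta_1\in(0,\delta_0/6]$ with the following property. For each $\delta\in(0,\delta_1]$ there are $\kappa,c>0$ such that the conclusion below holds whenever $nh_1$ is large enough.

Suppose that $z=\Pi+\zeta+v$ on a disc $B(x,2H)$ in the square, where the plane $\Pi$ has gradient $g=|g|\nu\ne0$. Suppose that $v$ vanishes except for positive values $v_\pm$ at two design points
$$q_\pm\in B(x\pm2\delta h_1\nu,\ \delta h_1/2).$$
Suppose that all windows of radius $h_1$ centered in $B(x,h_2)$ satisfy $|S_W(\zeta)|+\|\zeta\|_W/\sqrt{m_1}\le r$, and that
$$r+\max v_\pm/m_1\le\kappa|g|h_1.$$
Finally, assume either

(a) $h_2\ge6\delta h_1/\delta_0$, or

(b) $h_2\le\delta h_1$ and $v_+=v_-$.

Then
$$\widehat f(x)-\Pi(x)\ge c\min v_\pm/M-Cr.$$
The same holds for $\widehat f_1$ and $\widehat f_2$ with width $h_1$, with $m_1$ in place of $M$. The symmetric statement holds for two negative values.

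**Proof.** For $y\in B(x,h_2)$, put $\Delta(y)=\widehat f_1(y)-\Pi(y)$ and $s(y)=\langle y-x,\nu\rangle/h_1$. By (6), $|\Delta(y)|\le C\kappa|g|h_1$. Also, for small $\kappa$, the estimated unit normal $\nu_y$ satisfies $|\nu_y-\nu|\le\delta/4$. Whenever $q_\pm\in B(y,h_1)$, it follows that
$$\big|\langle q_\pm-y,\nu_y\rangle/h_1-\{s(q_\pm)-s(y)\}\big|\le\delta/4.$$
Since $3\delta/2\le\pm s(q_\pm)\le5\delta/2$, we obtain three facts.

1. If $|s(y)|>3\delta$, one half contains neither of the two points. Proposition 1 gives $|\Delta(y)|\le Cr$.
2. If $|s(y)|\le3\delta$, both points have nonnegative weights by (8). Hence $\Delta(y)\ge-Cr$.
3. If $|y-x|\le\delta h_1$, the points lie in opposite halves, within $4\delta h_1$ of $y$. By (8), all three fits exceed $\Pi(y)+c\min v_\pm/m_1-Cr$.

Fact 3 with $y=x$ proves the one-step assertions.

In case (a), the gradient of the second step differs from $g$ by at most $C\kappa|g|h_1/h_2$. For small $\kappa$, its unit normal $\nu'$ satisfies $|\nu'-\nu|\le\delta_0/2$. On the strip $|s(y)|\le3\delta$, we then have
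$$|\langle y-x,\nu'\rangle|/h_2\le3\delta h_1/h_2+\delta_0/2\le\delta_0.$$
So all second-step weights on this strip are nonnegative. Each second-step window contains at least $c\delta^2m_1$ points of $B(x,\delta h_1)$, with weights at least $c/m_2$. Facts 1–3 give the conclusion.

In case (b), (7) shows that throughout $B(x,h_2)$,
$$\Delta(y)=\frac{v_+}{m_1}\big\{\alpha K(0)+O(\delta+1/(nh_1))\big\}+O(r).$$
The second-step weights sum to one and have bounded absolute sum. The conclusion follows if $\delta_1$ is small. ∎

**Proof of Theorem 1: upper bounds.** We may assume $p\le3$. Put $t=(Nm)^{1/(2p)}$. In the range of Proposition 2(ii), $\tau\log n\le t\le N^{1/p}$ for large $n$. Counting pairs gives
$$P(T_2(x)>s)\le Cm^2s^{-2p},\qquad P(\sup_xT_2(x)>s)\le CNms^{-2p}.\tag{14}$$
Thus $E\sup T_2\le Ct$. Also, $E\sup T_1\le N^{1/p}$. Consequently,
$$E\|\widehat a-f\|\le C\Big\{h^2+\sqrt{\frac{\log n}m}+\frac{N^{1/p}}m\Big\},\qquad E\|\widehat f_i-f\|\le C\Big\{h^2+\sqrt{\frac{\log n}m}+\frac tm\Big\}.$$
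Take $h^2=\max(\psi_n,n^{-\gamma_0})$ in the first bound and $h^2=\max(\psi_n,n^{-\gamma_1})$ in the second.

For two steps, write $\Delta=\widehat f_1-f$. By (6),
$$|\widehat f(x)-f(x)|\le Ch_2^2+\frac C{m_2}\sum_{y\in B(x,h_2)}|\Delta(y)|,\tag{15}$$
where the sum is over design points. If $p\ge5/2$, take $h_1=h_2=\psi_n^{1/2}$.

Now let $p<5/2$ and $\rho=n^{-\gamma_2}$. The stated widths give
$$m_1=\rho^{-2},\qquad m_2=N\rho,\qquad t=(Nm_1)^{1/(2p)}=m_2\rho,\qquad L:=m_2/m_1=n^{(5-2p)/(2p+1)}.$$
On the event of Proposition 2, $|\Delta(y)|\le C_1\{t+T_2(y)\}/m_1$. Put $\Lambda=2C_1t/m_1=2C_1L\rho$. By (14) and Remark 1,
$$E\sum_{y\in D_{h_1}}(|\Delta(y)|-\Lambda)_+\le CNm_1t^{1-2p}=Cm_2\rho.\tag{16}$$

It remains to sum $Y_y=\min(|\Delta(y)|,\Lambda)$. Proposition 2(i) gives $EY_y^2\le C\rho^2$. Divide the design into at most $Cm_1$ classes, according to the residues of both indices modulo $\lceil2nh_1\rceil$. Within a class the $Y_y$ are independent, and a disc of radius $h_2$ contains at most $CL$ of them.

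Their sum has mean at most $CL\rho$ and variance at most $CL\rho^2$. By Bennett's (1962) inequality, it exceeds its mean by $\lambda\Lambda$, for $\lambda\ge1$, with probability at most
$$\Big(\frac{CL\rho^2}{\lambda\Lambda^2}\Big)^{\lambda}\le(C/L)^\lambda.$$
Since $L$ is a positive power of $n$, a large fixed $\lambda$ permits a union bound over all classes and all sets of design points cut out by discs. Hence
$$E\sup_x\sum_{y\in B(x,h_2)}Y_y\le Cm_1L\rho=Cm_2\rho.$$
Together with (15) and (16), this proves the upper bound.

**Proof of Theorem 1: lower bounds.** The bound $c\psi_n$ is Stone's and holds for every estimator. To obtain it, take Gaussian errors and about $\psi_n^{-1}$ disjoint bumps in $B(x_0,h_0)$, of radius $\psi_n^{1/2}$ and height a small multiple of $\psi_n$. The Kullback–Leibler divergences are a small multiple of $\log n$, so Fano's inequality applies.

Fix a sequence of widths, and let $R$ be the resulting worst-case risk. For one-step estimators, set $h_1=h_2=h$. We use four constructions.

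*(A) A small bump.* Suppose that $H\ge n^{-1/2}$. Take zero errors and
$$f=(\delta H)^2\chi\{(\cdot-x_0)/(\delta H)\},$$
where $\chi$ is a fixed smooth bump supported in the unit disc, with $\chi(0)>0$ and small derivatives. Applying (6) once or twice bounds the absolute value of the estimate at $x_0$ by
$$CM^{-1}\sum_q|f(q)|\le C\delta^2f(x_0).$$
For a small fixed $\delta$, this gives
$$R\ge cH^2.\tag{17}$$

We can now finish with $\widehat a$. Let $\varepsilon=\pm N^{1/p}$ with probability $1/(2N)$ each, and zero otherwise. With probability at least $c$, exactly one error is nonzero and it lies in $B(x_0,h_0)$. Thus $R\ge cN^{1/p}/m$. This gives $R\ge cn^{-\gamma_0}$, directly if $h<n^{-1/2}$ and together with (17) otherwise.

From now on, consider the other three estimators, with $p<5/2$. Then
$$\gamma_0<\gamma_1<\gamma_2,\qquad \gamma_1\ge4/7,\qquad \gamma_2\ge3/5.$$

*(B) Isolated large errors.* Suppose that $h_1<n^{-1/2}$. Take $f=0$ and $\varepsilon=T(I-\pi)$, where $I$ is Bernoulli with mean $\pi=1/(n\log n)$, and $T=(2\pi)^{-1/p}$.

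Let $Z$ count the ones in $B(y,h_1)$. If $Z\le1$, Proposition 1 with $\zeta=0$ gives $\widehat f_i(y)=-\pi T$ exactly. Therefore
$$E|\widehat f_i(y)+\pi T|\le\frac{CT}{m_1}E[Z1\{Z\ge2\}]\le CTm_1\pi^2=o(\pi T).$$
By (6), the same bound holds for $\widehat f(x_0)$, whatever $h_2$ is. Hence $R\ge c(n\log n)^{-\gamma_0}\ge cn^{-\gamma_1}$.

By (A) and (B), we may assume that $h_1\ge n^{-1/2}$ and $H^2\le n^{-4/7}$.

*(C) A pair of large errors.* Let $f$ be a plane of unit slope. In Proposition 3, take $\delta=\delta_1$ if $h_2\le\delta_1h_1$, and $\delta=\delta_0\delta_1/6$ otherwise. Put
$$\pi=(Nm_1)^{-1/2},\qquad T=\min(\kappa,1)\min\{(Nm_1)^{1/(2p)},\,m_1h_1\}.$$
Let $\varepsilon=\pm T$ with probability $\pi/2$ each, and zero otherwise. Then $E|\varepsilon|^p\le1$ and $M\pi\le N^{5/7-3/4}\to0$.

Choose about $h_1^{-2}$ centers in $B(x_0,h_0)$, at mutual distances at least $2h_1$. For each, consider the event that both small discs in Proposition 3 contain an error equal to $+T$. These events are independent, and each has probability of order $(m_1\pi)^2=h_1^2$. So one occurs with probability at least $c$.

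The probability that one occurs with a third nonzero error within $2H$ of its center is $O(M\pi)=o(1)$. Proposition 3 with $r=0$ now gives
$$R\ge c\min\{(Nm_1)^{1/(2p)},\,m_1h_1\}/M.\tag{18}$$

If $h_2/h_1$ is bounded, (17) and (18) imply
$$R\ge c\max\big[h_1^2,\ \min\{(Nm_1)^{1/(2p)}/m_1,\ h_1\}\big]\ge cn^{-\gamma_1}.$$
This proves the one-step bounds and the last assertion of the theorem.

By passing to subsequences, it remains to treat $h_2/h_1\to\infty$. Recall that $\rho=n^{-\gamma_2}$. If $m_1\ge\rho^{-2}$, then $h_1\ge n^{-2/5}$, and the minimum in (18) is its first term. Multiplying (17) and (18) gives
$$R^2\ge c(N\rho^{-2})^{1/(2p)}/N=c\rho^2.$$

*(D) Skewed errors.* The remaining case is $m_1<\rho^{-2}$ and $L=m_2/m_1\to\infty$. Take $f(x)=x_1$ and $\varepsilon=\rho\sqrt{m_1}\,\eta/2$, where
$$P(\eta=2)=1/3,\qquad P(\eta=-1)=2/3.$$
Then $|\varepsilon|\le1$, $E\eta=0$ and $\eta^2=2+\eta$. Put $X_y=2\{\widehat f_1(y)-f(y)\}/\rho$. Proposition 2(i) gives $EX_y^2\le C$.

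The estimated gradient at $y$ differs from $(1,0)$ by $O_P(\rho/h_1)=O_P(n^{-1/10})$. With probability tending to one, the two halves therefore differ from the fixed halves $\{\pm u_1>0\}$ only in a fixed double wedge of angle $n^{-1/20}$. This wedge contains $o(m_1)$ points. Proposition 2(i), applied to $\eta$ restricted to the wedge, shows that passing to the fixed halves changes $\sqrt{m_1}S_W(\eta)$ by $o_P(1)$.

Let $\bar\eta_W$ be the kernel-weighted mean on $W$. The identity $\eta^2=2+\eta$ gives
$$e_W(\eta)=2+\bar\eta_W-\|P_W\eta\|_W^2=2+\bar\eta_W+O_P(1/m_1).$$
By the central limit theorem, the pairs $\sqrt{m_1}(a_W(\eta),\bar\eta_W)$ for the two halves converge jointly to independent copies $(A_\pm,B_\pm)$ of a centered normal pair $(A,B)$. By (7),
$$\operatorname{Cov}(A,B)=\frac2{\mu_0}\int_{u_1>0}(\alpha-\beta u_1)K(u)^2\,du.$$

This covariance is positive. Under the density $K/\mu_0$ on the half disc, the radius and angle are independent, and $K$ is nonincreasing in the radius. So $u_1$ and $K(u)$ have nonpositive covariance, and
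$$\frac{\int_{u_1>0}u_1K^2}{\int_{u_1>0}K^2}\le\frac{\mu_1}{\mu_0}<\frac{\mu_2}{\mu_1}=\frac\alpha\beta.$$

The variable $X_y$ converges in distribution to $A_+1\{B_+<B_-\}+A_-1\{B_-<B_+\}$. By uniform integrability,
$$EX_y\to\frac{\operatorname{Cov}(A,B)}{\operatorname{Var}B}\,E\min(B_+,B_-)=:-\omega<0.$$
This holds along every sequence of design points $y\in B(x_0,h_2)$, and hence uniformly.

For the second step, apply Proposition 2(i) separately to each of the residue classes used in the upper bound. This gives
$$E\max_W|S_W(X-EX)|\le Cm_1\sqrt L/m_2=C/\sqrt L\to0.$$
All three second-step fits at $x_0$ therefore equal $f(x_0)-\rho\{\omega+o_P(1)\}/2$. Thus $R\ge c\rho$. ∎

**Proof of Theorem 2.** Put $t_n=mh^2=n^{2/3}(\log n)^{4b}$. Then $Nm\asymp t_n^5(\log t_n)^{-18b}$. Since $\bar F$ is monotone, for any fixed $\lambda>0$ condition (4) is equivalent to
$$\sum_{n=2,4,8,\ldots}Nm\,\bar F(\lambda t_n)^2<\infty.\tag{19}$$

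Suppose that (4) holds. Then $t^5(\log t)^{-18b}\bar F(t)^2$ is bounded for $t\ge2$, so $E|\varepsilon|^{9/4}<\infty$. Proposition 2 with $p=9/4$ has $\theta=O(h^2)$, and its event occurs for all large $n$ a.s.

For a dyadic $n$, consider pairs of indices in $\{1,\ldots,n\}^2$ at distance at most $Cnh$. There are $O(Nm)$ of them. They include every pair that shares a window at any sample size in $(n/2,n]$. By (19) and the Borel–Cantelli lemma, $\sup_xT_2(x)=O(t_n)$ a.s. along the full sequence. Now apply (11) and (15).

Suppose that (4) fails. The integral then diverges for one of the two tails, say $\bar F_+(t)=P(\varepsilon>t)$. Call a vector $\xi$ on $B(x,2H)$ *regular* if
$$\max|\xi_q|\le\sqrt m,\qquad\sum\xi_q^2\le Cm,\qquad |S_W(\xi)|\le Ch^2\tag{20}$$
for all first-step windows centered in $B(x,h_2)$.

For large $C$ and $n$, the error vector with at most two prescribed entries set to zero is regular with probability at least $1/2$. The first condition follows from $m\bar F(\sqrt m)\to0$, and the second from Markov's inequality. For the third, truncate at $\tau'=\sqrt{m/\log n}$ and use (12). The centering and the discarded terms are controlled by Markov's inequality and
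$$E|\varepsilon|1\{|\varepsilon|>\tau'\}\le\sigma^2/\tau'=O(h^2).$$

Choose a closed disc $U_1$ in the open square, off $J$, on which $|\nabla f|\ge c$. Take it small enough that the sets $2^kU_1$ are disjoint. For each large dyadic $n$, place $ch^{-2}$ disjoint discs $B(x,2H)$ in $U_1$. Fix $\lambda\ge1$, and fix $\delta$ so that case (a) of Proposition 3 holds.

Let $\mathcal A_{n,x}$ be the event that some pair $q_\pm$, placed as in that proposition with $g=\nabla f(x)$, has both errors above $\lambda t_n$, while the remaining vector is regular. Since $t_n>\sqrt m$, different pairs give disjoint events. Hence
$$P(\mathcal A_{n,x})\ge cm^2\bar F_+(\lambda t_n)^2.$$
The events $\mathcal A_{n,x}$ involve disjoint sets of indices. Their probabilities have infinite sum, because $h^{-2}m^2=Nm$. So infinitely many occur a.s.

Finite variance gives $\max_{i,j\le n}|\varepsilon_{ij}|=o(n)=o(mh)$ a.s. Proposition 3 therefore applies for large $n$, with $\Pi$ the tangent plane and $r=Ch^2$. It gives
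$$\limsup h^{-2}\|\widetilde f-f\|\ge c\lambda-C\quad\text{a.s.},$$
with constants independent of $\lambda$. Let $\lambda\to\infty$. ∎

**Proof of Theorem 3.** For each fixed $\lambda>0$, condition (5) is equivalent to
$$Nh\,\bar F(\lambda\sqrt m)\to0.\tag{21}$$

We first describe the geometry, following Theorems 1 and 2 of Qiu (2009). Let $x_n$ stay in a compact subset of $V$, with $\operatorname{dist}(x_n,J)/h_1\to s\in(0,\infty]$. Along a subsequence,
$$f(x_n+h_1u)-f(x_n)\to d\,1\{\langle u,\nu\rangle>s\}\tag{22}$$
for some unit vector $\nu$ and some $d$ bounded away from zero. The convergence is bounded, and locally uniform off the line $\langle u,\nu\rangle=s$.

Suppose that $\sup_W|S_W(\varepsilon)|\to0$. If $s\ge1$, all three fits at $x_n$ are consistent. If $s<1$, then $h_1G_{W^0}(z)$ tends to a nonzero multiple of $\nu$. The halves then tend to a *far* half $\langle u,\nu\rangle<0$ and a *near* half $\langle u,\nu\rangle>0$.

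On the far half, $e_W(f)\to0$ and the fit is consistent. On the near half, $e_W(f)$ has a positive limit, because a step is not a plane. The error of its fit tends to
$$d\,Q(s),\qquad Q(s)=\int_{u_1>s}(\alpha-\beta u_1)K(u)\,du.$$

Assume (5), so that $E|\varepsilon|^{9/4}<\infty$. Work in a closed concentric disc slightly larger than $U$. Apply (10) with $p=9/4$ to $\varepsilon$ and to $f\varepsilon$. Since $\max|\varepsilon_q|=o_P(m)$, both $S_W(\varepsilon)$ and $S_W(f\varepsilon)$ are uniformly $o_P(1)$.

There are $O(Nh)$ design points within $2h_1$ of the arc in this region. By (21), their largest absolute error is $o_P(\sqrt m)$. In the proof of Proposition 2 we now have $\tau\theta\to0$, and each window has a bounded number of errors exceeding $\tau$. Hence (13) gives $\|\varepsilon\|_W^2=\sigma^2+o_P(1)$, and
$$e_W(z)=\sigma^2+e_W(f)+o_P(1),$$
uniformly over centers within $h_1$ of the arc.

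Every subsequence has a further subsequence on which these uniform limits hold a.s. Along it, the far half is eventually selected whenever $s<1$ in (22). As $x_n$ was arbitrary, $\widehat f_1$ is uniformly consistent for every $s_0>0$. It is also bounded, by (6).

It follows that (22) holds with $\widehat f_1(x_n+h_2u)-f(x_n)$ on the left, where $s$ is now measured in units of $h_2$. If $s\ge1$, all second-step fits are consistent. If $s<1$, the WRMS of the far half tends to zero while the other two have positive limits, so the far half is selected. This proves the assertion for $\widehat f$.

Now suppose that (5) fails. The derivative of $Q$ vanishes at most once in $(0,1)$, so we can fix $s\in(s_0,1)$ with $Q(s)\ne0$. Choose $c/h$ points $x\in U$ at distance $sh_1$ from $J$, with disjoint discs $B(x,2H)$. Let $\nu_x$ be the unit vector from $x$ toward a nearest point of $J$.

Consider the event that one error in $B(x-h_1\nu_x/2,\,h_1/4)$ exceeds $\lambda\sqrt m$ in absolute value, where $\lambda\ge1$, and that the remaining vector satisfies (20). These events are independent, with probabilities at least $cm\bar F(\lambda\sqrt m)$. Since (21) fails, along a subsequence one of them occurs with probability bounded away from zero. We may also require $\max|\varepsilon_q|\le n$, which has probability tending to one.

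On this event $\sup_W|S_W(\varepsilon)|=o(1)$ at $x$, so the geometry above applies and the large error lies in the far half. By (9), that half has $e_W(z)^{1/2}\ge c\lambda-C$. The near half has $e_W(z)\le C$. For a large fixed $\lambda$, the near half is selected, and its error is bounded away from zero. ∎

**Proof of Theorem 4.** Each first-step neighborhood has a bounded number of points. Apply Proposition 1 with $v$ consisting of the error of largest absolute value. For $\Delta=\widehat f_1-f$, it gives $|\Delta(y)|\le C\{h_1^2+T_2(y)\}$. Since
$$T_2(y)^3\le\sum_{q\ne q'\in W^0}|\varepsilon_q\varepsilon_{q'}|^{3/2},$$
we have $E|\Delta(y)|^3\le C$.

Suppose first that $f$ is a plane and $y$ is a design point. The map $\varepsilon_q\mapsto-\varepsilon_{2y-q}$ preserves the error distribution and the estimated gradient, which is nonzero a.s. It exchanges the two WRMS values and changes the sign of $\Delta(y)$. Hence $E\Delta(y)=0$.

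For general $f$, let $P$ and $P'$ be the laws of the observations in $B(y,h_1)$ under $f$ and under its tangent plane. Finite Fisher information bounds their Hellinger distance by $Ch_1^2$. By the Cauchy–Schwarz inequality,
$$|E_P\Delta(y)-E_{P'}\Delta(y)|\le Ch_1^2\{E_P\Delta(y)^2+E_{P'}\Delta(y)^2\}^{1/2}\le Ch_1^2.$$

The field $\Delta-E\Delta$ on $D_{h_1}$ splits into a bounded number of residue classes of independent variables with bounded third moments. Apply (10) with $p=3$ to each class. With (6) and Remark 1, this gives
$$E\|\widehat f-f\|\le C\big\{h_2^2+\sqrt{\log n/m_2}+N^{1/3}/m_2\big\}=O(\psi_n).\qquad∎$$

## 6 Concluding Remarks

The comparison of residual mean squares was introduced to preserve jumps, but it also discards an isolated large error. This lowers the moment requirement for Stone's rate from $3$ to $5/2$. Pairs of large errors and selection bias together show that no deterministic choice of the two widths lowers it further in the worst case.

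Qiu (2009) suggests variable widths and repeated use of the first step as possible improvements. Our lower bound covers neither data-dependent widths nor three or more passes. It would be of interest to find the exponent for $k$ passes, and to decide whether it tends to $2/3$ under a variance bound alone.
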